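# Scalable gradient-free couplings for the random walk Metropolis algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Papp and Sherlock derived an ODE limit for pairs of random walk Metropolis chains with a standard Gaussian target, and identified the Markovian couplings that contract best in this limit. Those couplings require gradients. We construct a coupling of blocks of iterations that uses only $k+1$ density evaluations per chain and iteration, up to a vanishing overhead. We prove a scaling limit for it which holds for smooth non-product targets, has an explicit rate, and is uniform over starting points. Its evaluation count is optimal to within one evaluation, in a minimax sense. For a standard Gaussian target, starting points at different radii and all step sizes but one, the choice $k=1$ already has a better contraction exponent than every Markovian coupling. At the usual step size, $k=3$ at least doubles that exponent, and no coupling can do better. We also prove contraction, uniformly in time, for strongly log-concave targets.

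## 1 Introduction

Coupled Markov chains are used to remove the initialization bias of Monte Carlo estimates (Jacob et al., 2020) and to bound the distance to stationarity (Biswas et al., 2019). The efficiency of these methods can be controlled by the rate at which the two chains approach each other (Papp and Power, 2026). For the random walk Metropolis (RWM) algorithm, the obstacle is that the chains separate whenever one accepts and the other rejects.

Papp and Sherlock (2022), hereafter PS, address this with their GCRN coupling, which gives the two proposals the same component along their respective gradients. Their main theorem extends the ODE limit of Christensen et al. (2005) to pairs of chains with a standard Gaussian target. They show that GCRN has the best limiting drift among product couplings, and modify it to obtain the best drift among all Markovian couplings. Their analysis indicates that the usual gradient-free couplings stall at squared distance of order $d$ on eccentric targets in dimension $d$. They leave open whether a coupling can be similarly scalable without gradients (PS, Section 8).

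We improve on these results in three ways.

1. **General targets.** Our scaling limit (Theorem 3) needs neither Gaussian nor product structure, nor convexity. Its normalized mean squared error can be made $\mathcal O(d^{-1/3})$, uniformly over starting points.
2. **Faster contraction.** The limiting drift can exceed the Markovian optimum (Theorem 1). This changes the exponent of the long-time decay (Theorem 4).
3. **No gradients.** A bounded number of density evaluations per iteration suffices for contraction (Theorem 5). Our trade-off between evaluations and contraction is sharp to within one evaluation (Theorem 2).

This answers the question of PS in the sense in which they establish scalability, namely contraction to squared distance $o(d)$. We do not bound exact meeting times.

Several ingredients have precedents. Single-chain limits out of stationarity are due to Jourdain et al. (2015) for product targets and Kuntz et al. (2019) for changes of measure from a Gaussian. Our coefficients $\alpha,\beta$ are those of Jourdain et al. The benefit of letting a coupling look ahead is known in other settings (Burdzy and Kendall, 2000; Hayes and Vigoda, 2003). Finite differences along Gaussian directions, and their cost in variance, are standard in derivative-free optimization (Duchi et al., 2015; Nesterov and Spokoiny, 2017). Our efficiency criterion is the multi-step version of that of PS.

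## 2 Background

Let $\pi\propto e^{-V}$ on $\mathbb R^d$, fix $\ell>0$, and set $h=\ell d^{-1/2}$ and $f(t)=1\wedge e^{-t}$. The RWM kernel $K$ is defined by
$$X_i=X_{i-1}+hZ_iB_i,\qquad B_i=\mathbb 1\{U_i\le f(V(X_{i-1}+hZ_i)-V(X_{i-1}))\},\tag{1}$$
with independent $Z_i\sim\mathcal N(0,I_d)$ and $U_i\sim\mathrm{Unif}(0,1)$. We call a coupling *Markovian* if, given the past of both chains, each step is a coupling of $K(X_i,\cdot)$ and $K(Y_i,\cdot)$.

**Assumption 1.** $V$ is $C^2$, $\|\nabla^2V\|\le L$, and $|\operatorname{Tr}\nabla^2V(x)-\operatorname{Tr}\nabla^2V(y)|\le Md^{1/2}\|x-y\|$ for all $x,y$.

The assumption holds with dimension-free constants for Gaussians with bounded precision, and for products whose potentials have bounded second and third derivatives. It also covers logistic regression with a standard Gaussian prior, $\mathcal O(d)$ observations and a design matrix of bounded norm.

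We impose Assumption 1 throughout. Unless stated otherwise, constants $C$ depend only on $(\ell,L,M)$.

Write $g(x)=h\nabla V(x)$ and $c(x)=h^2\operatorname{Tr}\nabla^2V(x)/2$. With $Z\sim\mathcal N(0,I_d)$, define
$$\alpha(x)=\mathbb E f(g(x)^\top Z+c(x)),\qquad b(x)=-\mathbb E\big[Zf(g(x)^\top Z+c(x))\big].$$
To leading order, $\alpha$ is the acceptance rate and $-hb$ is the mean jump. Gaussian integration by parts gives $b=\beta g$ with $\beta\in[0,1]$. When $\sigma=\|g\|>0$,
$$\beta=e^{\sigma^2/2-c}\,\Phi(c/\sigma-\sigma),\qquad \alpha=\beta+\Phi(-c/\sigma),\tag{2}$$
where $\Phi$ is the standard normal distribution function. We write $\phi$ for its density.

## 3 Couplings of blocks of RWM steps

### 3.1 Optimizing for contraction

Fix integers $m\ge3$ and $k\ge1$ with $n:=km\le d$. Our errors are measured by
$$\eta=m^{-1}+(m/d)^{1/2}.$$
This vanishes whenever $1\ll m\ll d$, and is of order $d^{-1/3}$ when $m\asymp d^{1/3}$.

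Start two chains at $x,y$, and let $S_x=X_m-x$ and $S_y=Y_m-y$. The coupling enters $\mathbb E\|X_m-Y_m\|^2$ only through the *expected block concordance*
$$\mathrm{EBC}(x,y)=\mathbb E[S_x^\top S_y]/(m\ell^2),$$
which should be made as large as possible.

Only the sums of the accepted proposals matter here, so the chains need not accept at the same iterations. We therefore let each chain predict which proposals of the block it will accept, and then turn their sum towards a direction shared with the other chain. The component of the sum that produces the drift must be left alone, but the remainder can be turned freely.

### 3.2 The coupling under consideration

We call the construction the **BARN** (*Block-Aligned Random Numbers*) coupling. For each block, draw independently:

- a $d\times n$ standard Gaussian matrix $G$, with columns $G_j$;
- vectors $Z_0\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,I_n)$;
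- a uniformly distributed $n\times m$ matrix $F_0$ with orthonormal columns;
- independent uniform variables $U=(U_1,\dots,U_m)$.

Both chains use these same variables. Writing $\operatorname{Nor}(v)=v/\|v\|$, a chain at $x$ proceeds as follows.

1. **Probe.** Set $\hat c=\{V(x+hZ_0)+V(x-hZ_0)\}/2-V(x)$, and $\gamma_j=V(x+hG_j)-V(x)-\hat c$ for $j\le n$. Let $e=\operatorname{Nor}(\gamma)$, or the first coordinate vector if $\gamma=0$. Let $P=ee^\top$.
2. **Predict.** Set $\hat B_i=\mathbb 1\{U_i\le f((F_0^\top\gamma)_i+\hat c)\}$ for $i\le m$.
3. **Align.** Let $p=\operatorname{Nor}((I-P)F_0\hat B)$ and $q=\operatorname{Nor}((I-P)\xi)$. Let $R$ be the reflection in the hyperplane $(p-q)^\perp$, or the identity if $p$ is undefined or equals $q$. Set $F=RF_0$.
4. **Run.** Perform $m$ steps of (1), using the columns of $GF$ as $Z_1,\dots,Z_m$ and the uniforms $U_1,\dots,U_m$.

Each chain makes $(k+1)m+2$ evaluations of $V$ per block. Since $R$ fixes $e$ and sends $p$ to $q$,
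$$F^\top\gamma=F_0^\top\gamma,\qquad F\hat B=PF\hat B+\|(I-P)F\hat B\|\,q.\tag{3}$$

The predictions are used only to choose $R$, and errors in them cause no bias. All proofs are in Appendix A.

**Proposition 1.** *The variables $(G,Z_0)$, $F$ and $U$ are independent, and $F$ is uniformly distributed. Consequently, each chain is exactly an RWM chain.*

The BARN coupling is thus a Markovian coupling of $K^m$, though in general not of $K$.

## 4 Analysis: general case

The behaviour of the coupling is described by
$$r(x)=\big\{\alpha(x)-\|b(x)\|^2/k\big\}^{1/2},\qquad \Gamma_k(x,y)=r(x)r(y)+b(x)^\top b(y)/k.$$
Lemma 1 shows that $r$ is well defined and bounded away from zero.

### 4.1 Asymptotic optimality

**Theorem 1.** *For all $x,y\in\mathbb R^d$:*

*(a) under the BARN coupling, $|\mathrm{EBC}(x,y)-\Gamma_k(x,y)|\le C\eta^{1/2}$;*

*(b) under any coupling, $\mathrm{EBC}(x,y)\le\{\alpha(x)\alpha(y)\}^{1/2}+C\eta^{1/2}$;*

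*(c) under any Markovian coupling, $\mathrm{EBC}(x,y)\le\alpha(x)\wedge\alpha(y)+C\eta^{1/2}$.*

*Moreover, $|\Gamma_k(x,y)-\{\alpha(x)\alpha(y)\}^{1/2}|\le C/k$.*

Part (c) is a quantitative form of the bound in Appendix B.1 of PS. As $k$ grows, BARN replaces the minimum of the acceptance rates by their geometric mean, and becomes optimal among all couplings of the block.

When the two chains have the same values of $\|g\|$ and $c$, as is approximately true at stationarity, the loss from using a finite $k$ is $\|b(x)-b(y)\|^2/(2k)$. This loss is unavoidable, including its constant.

**Theorem 2.** *Fix $k\ge1$, $s,\sigma>0$, $c\in\mathbb R$ and $\rho\in[0,1)$, and let $d\to\infty$ with $\eta\to0$. Let $\|x-y\|^2=sd$. There is a random potential $V$, satisfying Assumption 1 with non-random constants independent of $d$, such that $c(x)=c(y)=c$,*
$$\big(\|g(x)\|^2,\ \|g(y)\|^2,\ g(x)^\top g(y)\big)\to(\sigma^2,\sigma^2,\rho\sigma^2)\quad\text{in probability},$$
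*and the following holds. Suppose that a randomized algorithm accesses $V$ only through at most $2km$ adaptively chosen evaluations, and returns a coupling of $K^m(x,\cdot)$ and $K^m(y,\cdot)$ for every realization of $V$. Then*
$$\limsup_{d\to\infty}\ \mathbb E_V\big[\mathrm{EBC}(x,y)-\Gamma_k(x,y)\big]\le0.$$

On these targets, $k$ evaluations per chain and iteration cannot give a concordance above $\Gamma_k$, while BARN attains $\Gamma_k$ with $k+1+o(1)$.

### 4.2 Scaling limits

We first identify the drift and the fluctuations of one block.

**Proposition 2.** *For every $x$, $\|\mathbb ES_x+mh\,b(x)\|\le Cmh(m/d)^{1/2}$.*

**Proposition 3.** *Fix $x,y$ and use the BARN coupling. On an extension of the probability space, there are independent standard Gaussian arrays $\omega_0\in\mathbb R^d$ and $\omega\in\mathbb R^{d\times d}$ such that, for both $z\in\{x,y\}$,*
$$\mathbb E\big\|S_z-hm^{1/2}\{r(z)\omega_0+k^{-1/2}\omega\, b(z)\}\big\|^2\le Cm\eta.$$

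These estimates lead to the equation
$$\mathrm d\mathbf X_t=-\ell^2\beta(\mathbf X_t)\nabla V(\mathbf X_t)\,\mathrm dt+\ell\, r(\mathbf X_t)\,\mathrm dW^0_t+\ell k^{-1/2}\,\mathrm dW_t\,b(\mathbf X_t),\tag{4}$$
where $W^0$ and $W$ are independent standard Brownian motions in $\mathbb R^d$ and $\mathbb R^{d\times d}$. Our main result is that the coupled chains follow two solutions of (4) driven by the same noise.

**Theorem 3.** *Let $(X_i,Y_i)$ follow the BARN coupling from any initial pair. The chains can be constructed jointly with $(W^0,W)$ so that the solutions $\mathbf X,\mathbf Y$ of (4) started from $X_0,Y_0$ satisfy, for all $T>0$,*
$$\frac1d\,\mathbb E\sup_{t\le T}\Big\{\|X_{\lfloor td\rfloor}-\mathbf X_t\|^2+\|Y_{\lfloor td\rfloor}-\mathbf Y_t\|^2\Big\}\le C_T\,\eta,$$
*where $C_T$ depends only on $(\ell,L,M,T)$.*

Each solution has diffusion matrix $\ell^2\alpha I_d$, consistently with Jourdain et al. (2015). The coupling appears in their cross-variation, which is $\ell^2\Gamma_k(\mathbf X_t,\mathbf Y_t)I_d\,\mathrm dt$.

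## 5 Analysis: standard Gaussian case

### 5.1 Scaling limits

Take $\pi=\mathcal N(0,I_d)$ and consider the process studied by PS,
$$w^{(d)}(t)=d^{-1}\big(\|X_{\lfloor td\rfloor}\|^2,\ \|Y_{\lfloor td\rfloor}\|^2,\ X_{\lfloor td\rfloor}^\top Y_{\lfloor td\rfloor}\big),\qquad w^{(d)}(0)=w_0=(x_0,y_0,v_0).$$
In this section $x,y$ denote scaled squared norms. We regard $\alpha,\beta,r$ as functions of them by putting $\sigma^2=\ell^2x$ and $c=\ell^2/2$ in (2). Let $a(x)=\ell^2\{\alpha(x)-2x\beta(x)\}$, and let $w=(x,y,v)$ solve
$$\dot x=a(x),\qquad \dot y=a(y),\qquad \dot v=\ell^2\big[\Gamma-\{\beta(x)+\beta(y)\}v\big]\tag{5}$$
from $w_0$, where $\Gamma=r(x)r(y)+\ell^2\beta(x)\beta(y)v/k$.

**Corollary 1.** *Under the BARN coupling, $\mathbb E\sup_{t\le T}\|w^{(d)}(t)-w(t)\|\le C\eta^{1/2}$, where $C$ depends only on $(\ell,T,w_0)$.*

The ODEs of PS have the form (5), with $\Gamma$ a probability of simultaneous acceptance, which is at most $\alpha(x)\wedge\alpha(y)$. If $k\to\infty$ with $d$, however slowly, we obtain $\Gamma=\{\alpha(x)\alpha(y)\}^{1/2}$ instead. By variation of constants, the limiting squared distance $s=x+y-2v$ is then never larger than under any of their couplings. It is strictly smaller for all $t>0$ if $\alpha(x_0)\ne\alpha(y_0)$.

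### 5.2 Long-time behaviour

The gain is already visible at fixed $k$. Define
$$\nu=\nu(\ell)=2\ell^2\Phi(-\ell/2),\qquad \nu_k=\nu\Big(1-\frac{\nu}{4k}\Big),\qquad \kappa=\nu\Big(1+\frac{\ell^2}{4}\Big)-\ell^3\phi(\ell/2).$$
Write $s_d(t)=d^{-1}\mathbb E\|X_{\lfloor td\rfloor}-Y_{\lfloor td\rfloor}\|^2$.

**Theorem 4.** *For every $\ell>0$, we have $0<\kappa<\nu_1$. Suppose that $x_0\ne y_0$. There are $C,t_0>0$, depending only on $(\ell,k,w_0)$, such that for all $t\ge t_0$:*

*(a) under the BARN coupling with fixed $k$ and $\eta\to0$,*
$$\lim_{d\to\infty}s_d(t)\le C(1+t)e^{-(\nu_k\wedge2\kappa)t};$$

*(b) if $\ell\Phi(-\ell/2)\ne\phi(\ell/2)$, then under any Markovian couplings, $\liminf_{d}s_d(t)\ge C^{-1}e^{-\kappa t}$;*

*(c) under any couplings, $\liminf_{d}s_d(t)\ge C^{-1}e^{-2\kappa t}$.*

The condition in (b) excludes the single value $\ell\approx1.22$. At the usual scaling $\ell=2.38$, we have $\nu_3\approx1.18>2\kappa$, and the exponents are as follows.

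| Coupling | Evaluations per chain and iteration | Decay exponent |
|---|---|---|
| Any Markovian, including GCRN | unrestricted, gradients allowed | at most $\kappa\approx0.55$ |
| BARN, $k=1$ | $2+o(1)$ | at least $\nu_1\approx0.89$ |
| BARN, $k=3$ | $4+o(1)$ | $2\kappa\approx1.11$ |
| Any | unrestricted, gradients allowed | at most $2\kappa$ |

A Markovian coupling pays for a difference in acceptance rates to first order, whereas BARN pays only to second order. If $x_0=y_0$, there is no such difference. GCRN then has exponent $\nu$, and BARN has the smaller exponent $\nu_k$.

## 6 Analysis: log-concave case

Suppose in addition that $\nabla^2V\succeq L_0I_d$ with $L_0>0$. Define the natural step size $\lambda$ by $\lambda^2=h^2\mathbb E_\pi\operatorname{Tr}\nabla^2V$. Take $(A,\chi)=(I_d,\ell^2L/\lambda^2)$, so that $\chi$ is the ratio of $L$ to the average curvature. If $\pi$ is Gaussian, one may instead take $(A,\chi)=(\nabla^2V,1)$.

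Write $\|v\|_A^2=v^\top Av$. Let $\mathrm{KL}_0$ be the sum of the Kullback–Leibler divergences of the laws of $X_0$ and $Y_0$ from $\pi$.

**Theorem 5.** *Suppose that $\vartheta:=\chi\nu(\lambda)/(4k)\le1-2\delta$ for some $\delta>0$, and set $\varrho=2\ell^2L_0\Phi(-\lambda/2)(1-\vartheta-\delta)$. Under the BARN coupling, for all $j\ge0$,*
$$\mathbb E\|X_{jm}-Y_{jm}\|_A^2\le e^{-\varrho jm/d}\,\mathbb E\|X_0-Y_0\|_A^2+C(d\eta+\mathrm{KL}_0),$$
*where $C$ depends only on $(\ell,L,M,L_0,\delta)$.*

Since $\nu(\lambda)\le4\lambda\phi(\lambda/2)\le8\phi(1)<2$, any $k\ge\chi$ gives $\vartheta<1/2$. In particular, **$k=1$ suffices for every Gaussian target, whatever its eccentricity and step size.** With $m\asymp d^{1/3}$, marginally stationary chains reach mean squared distance $\mathcal O(d^{2/3})$ in $\mathcal O(d\log d)$ iterations and remain there. For other starts, $\mathrm{KL}_0$ can be reduced by a burn-in, whose length is studied by Andrieu et al. (2024).

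## 7 Discussion

High-dimensional RWM chains can be contracted without gradients and without simultaneous acceptances. It is enough to align their displacements over short blocks.

Three limitations remain. First, our bounds stop at squared distance of order $d^{2/3}$, so a gradient-free coupling that meets exactly needs a further idea. Second, forming $GF$ costs $\mathcal O(kmd)$ arithmetic operations per iteration, although $m$ may grow arbitrarily slowly. Third, Theorem 2 concerns a single block, and does not cover algorithms that carry gradient estimates between blocks.

## Appendix A Proofs

### A.1 Notation

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We use two standard facts.

**(F1)** If $G$ is a $d\times n$ standard Gaussian matrix with $n\le d$, then $\mathbb P(\|G\|>2\sqrt d+t)\le e^{-t^2/2}$ for $t\ge0$ (Davidson and Szarek, 2001). In particular, $\mathbb E\|G\|^8\le Cd^4$.

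**(F2)** If $\pi\propto e^{-V}$ with $\nabla^2V\succeq L_0I$, then $\operatorname{Var}_\pi\psi\le\mathbb E_\pi\|\nabla\psi\|^2/L_0$ for locally Lipschitz $\psi$. Moreover, $\mathcal W_2^2(\pi',\pi)\le2\,\mathrm{KL}(\pi'\mid\pi)/L_0$ for every law $\pi'$, where $\mathcal W_2$ is the 2-Wasserstein distance (see Bakry et al., 2014).

### A.2 Auxiliary results

**Lemma 1.** *We have $\alpha\ge e^{-\ell^2L/2}/2$, $\|b\|\le1\wedge\|g\|$ and $\alpha\le r\le1$. The quantities $\alpha,\|b\|,r$ are $C$-Lipschitz functions of $(\|g\|,c)$ on $\{|c|\le\ell^2L/2\}$. As functions of $x$, all of $g,c,\alpha,b,r$ are $Cd^{-1/2}$-Lipschitz.*

*Proof.* The bound on $\alpha$ follows from $|c|\le\ell^2L/2$ and $\mathbb P(g^\top Z\le0)\ge1/2$.

Apply Bessel's inequality to $\mathbb 1\{U_1\le f(g^\top Z+c)\}$, with the orthonormal family formed by $1$ and the coordinates of $Z$. This gives $\alpha\ge\alpha^2+\|b\|^2$. Together with $b=\beta g$, it proves the other bounds.

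Since $f$ is 1-Lipschitz, the map $(g,c)\mapsto f(g^\top Z+c)$ is 1-Lipschitz into $L^2$. By Cauchy–Schwarz, $\alpha$ and $b$ are therefore 1-Lipschitz in $(g,c)$. Hence $r$, being bounded below, is $C$-Lipschitz. Rotational invariance and Assumption 1 give the remaining claims. ∎

**Lemma 2.** *Let $(X_i)$ follow (1) from $x$.*

*(i) The remainder $\epsilon(x,z)=V(x+hz)-V(x)-g(x)^\top z-c(x)$ satisfies $\mathbb E\epsilon(x,Z)^2\le C/d$.*

*(ii) For $J=X_1-x$, each of the following is at most $Cd^{-1/2}$:*
$$\|h^{-1}\mathbb EJ+b(x)\|,\qquad|\mathbb P(J\ne0)-\alpha(x)|,\qquad\mathbb E\big|\|J\|^2-\ell^2\mathbb 1\{J\ne0\}\big|.$$

*(iii) $\mathbb E\max_{i\le m}\|X_i-x\|^4\le Cm^2$.*

*(iv) For $i\le m$, the indicator $\tilde B_i=\mathbb 1\{U_i\le f(g(x)^\top Z_i+c(x))\}$ satisfies $\mathbb P(B_i\ne\tilde B_i)\le C(m/d)^{1/2}$.*

*Proof.* (i) We have $\|\nabla_z\epsilon\|\le Lh^2\|z\|$. By (F2) for the standard Gaussian, $\operatorname{Var}\epsilon\le L^2h^4d$. By Itô's formula,
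$$\mathbb E\epsilon=\frac12\int_0^{h^2}\mathbb E\big[\operatorname{Tr}\nabla^2V(x+\sqrt uZ)-\operatorname{Tr}\nabla^2V(x)\big]\,\mathrm du,$$
which is at most $Mh^3d/2$ in absolute value.

(ii) The conditional acceptance probability differs from $f(g^\top Z+c)$ by at most $|\epsilon|$. The first two bounds follow from (i), the first by testing against unit vectors and using Cauchy–Schwarz. The third quantity is at most $\mathbb E|h^2\|Z\|^2-\ell^2|$.

(iii) If $\mathbf Z$ has columns $Z_1,\dots,Z_m$, then $\|X_i-x\|^2\le h^2m\|\mathbf Z\|^2$. Apply (F1).

(iv) Integrating out $U_i$ bounds the probability by
$$\mathbb E\big|\epsilon(X_{i-1},Z_i)+\{g(X_{i-1})-g(x)\}^\top Z_i+c(X_{i-1})-c(x)\big|.$$
Since $Z_i$ is independent of $X_{i-1}$, the claim follows from (i), (iii) and Lemma 1. ∎

Let $J_x,J_y$ be arbitrarily coupled one-step jumps from $x,y$. Their inner product is at most $\frac12(\|J_x\|^2+\|J_y\|^2)\mathbb 1\{J_x\ne0,J_y\ne0\}$. Lemma 2(ii) therefore gives
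$$\begin{aligned}\mathbb EJ_x^\top J_y&\le\ell^2\{\alpha(x)\wedge\alpha(y)\}+Cd^{-1/2},\\ \mathbb E\|J_x-J_y\|^2&\ge\ell^2|\alpha(x)-\alpha(y)|-Cd^{-1/2}.\end{aligned}\tag{6}$$

### A.3 Proof of Proposition 1

Condition on $(G,Z_0,U)$, and let $\mathcal G$ be the group of orthogonal matrices that fix $e$. For $O\in\mathcal G$, replacing $(F_0,\xi)$ by $(OF_0,O\xi)$ preserves their joint law and leaves $\hat B$ unchanged. It sends $(p,q,R)$ to $(Op,Oq,ORO^\top)$, and hence $F$ to $OF$. Thus the law of $F$ is $\mathcal G$-invariant.

Now let $O$ be Haar distributed on $\mathcal G$, independently of $(F_0,\xi)$. Since $R\in\mathcal G$,
$$F\overset{d}{=}OF=(OR)F_0\overset{d}{=}OF_0\overset{d}{=}F_0.$$
So $F$ is uniform given $(G,Z_0,U)$, which proves the independence.

Given $(F,U)$, the matrix $GF$ is therefore standard Gaussian. The inputs to (1) have the required law. ∎

### A.4 Proof of Proposition 2

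By Lemma 2(ii), the $i$-th jump has mean $-h\mathbb Eb(X_{i-1})$, up to an error of norm at most $Chd^{-1/2}$. By Lemmas 1 and 2(iii), $\mathbb E\|b(X_{i-1})-b(x)\|\le C(m/d)^{1/2}$. Sum over $i\le m$. ∎

### A.5 Proof of Proposition 3

We first treat one chain and suppress its state $x$. Put $\sigma=\|g\|$ and $\mu=\|b\|$. Let $a=G^\top\operatorname{Nor}(g)\sim\mathcal N(0,I_n)$, using any fixed unit vector for $\operatorname{Nor}(g)$ if $g=0$. Then $G^\top g=\sigma a$ and $G^\top b=\mu a$.

We have $S_x=hGFB$, where $B=(B_1,\dots,B_m)$. We will show that $FB$ is close to
$$\bar u=k^{-1/2}r\xi-k^{-1}\mu a.$$

#### A.5.1 Accuracy of the predictions

Write $\gamma=\sigma a+\varepsilon$. By Lemma 2(i), $\mathbb E(\hat c-c)^2\le C/d$ and $\mathbb E\|\varepsilon\|^2\le Cn/d$. By Proposition 1, $F$ is uniform and independent of $\varepsilon$, so $\mathbb E(F^\top\varepsilon)_i^2\le C/d$.

Let $a'=F^\top a$. Then $g^\top Z_i=\sigma a_i'$, and (3) gives
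$$\tilde B_i=\mathbb 1\{U_i\le f(\sigma a'_i+c)\},\qquad\hat B_i=\mathbb 1\{U_i\le f(\sigma a'_i+(F^\top\varepsilon)_i+\hat c)\}.$$
Since $U$ is independent of $(G,Z_0,F)$, it follows that $\mathbb P(\hat B_i\ne\tilde B_i)\le Cd^{-1/2}$. Combining this with Lemma 2(iv),
$$\mathbb E\|\hat B-\tilde B\|^2+\mathbb E\|B-\hat B\|^2\le Cm\eta.\tag{7}$$

#### A.5.2 The aligned sum

The pairs $(a'_i,\tilde B_i)$ are i.i.d., with $a_i'\sim\mathcal N(0,1)$, $\mathbb E\tilde B_i=\alpha$ and $\mathbb Ea_i'\tilde B_i=-\mu$. Let $v=F\tilde B+\mu a/k$. Then
$$a^\top v=\sum_ia_i'\tilde B_i+\frac\mu k\|a\|^2,\qquad\|v\|^2=\sum_i\tilde B_i+\frac{2\mu}k\sum_ia_i'\tilde B_i+\frac{\mu^2}{k^2}\|a\|^2.$$
These have means $0$ and $mr^2$ respectively, and both have variance at most $Cm$. Hence
$$\mathbb E(\|v\|-m^{1/2}r)^2\le\frac{\operatorname{Var}\|v\|^2}{mr^2}\le C.\tag{8}$$

We claim that
$$\mathbb E\|Pv\|^2\le C.\tag{9}$$
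Split $v=v_\parallel+v_\perp$ along and orthogonally to $a$.

- On $\{\|a\|^2\ge n/2\}$, we have $\|v_\parallel\|^2\le2(a^\top v)^2/n$. The complement has probability at most $8/n$, and on it $\|v\|^2\le3m$. Thus $\mathbb E\|v_\parallel\|^2\le Cm/n$.
- The vector $v_\perp$ is a projection of $F\tilde B$, so $\|v_\perp\|^2\le m$. Given $(G,Z_0)$, its law is invariant under orthogonal maps fixing $a$, because applying such a map to $F$ leaves $a'$ unchanged. Since $e$ is determined by $(G,Z_0)$, we obtain $\mathbb E(e^\top v_\perp)^2\le m/(n-1)$.

This proves (9). Now set
$$u:=PF\hat B+\mu a/k=Pv+(\mu/k)(I-P)a+PF(\hat B-\tilde B).$$
As $(I-P)\gamma=0$ and $\mu\le\sigma$, we have $\mu\|(I-P)a\|\le\|\varepsilon\|$. Using (7), (9), $n\le d$ and $m\eta\ge1$, we find that $\mathbb E\|u\|^2\le Cm\eta$.

Furthermore, $(I-P)F\hat B-v=F(\hat B-\tilde B)-u$. With (8), this gives
$$\mathbb E\big(\|(I-P)F\hat B\|-m^{1/2}r\big)^2\le Cm\eta.$$
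Since $\xi$ is independent of $P$,
$$\mathbb E\|q-n^{-1/2}\xi\|^2\le\mathbb E\big(1-\|(I-P)\xi\|^2/n\big)^2+1/n\le3/n.$$
Finally, by (3),
$$F\hat B-\bar u=u+\big(\|(I-P)F\hat B\|-m^{1/2}r\big)q+m^{1/2}r\,(q-n^{-1/2}\xi).$$
The preceding bounds and (7) yield $\mathbb E\|FB-\bar u\|^2\le Cm\eta$.

We also have the crude bound $\mathbb E\|FB-\bar u\|^8\le Cm^4$. Split according to whether $\|G\|\le3\sqrt d$, and use (F1) and Hölder's inequality on the complement:
$$\mathbb E\|S_x-hG\bar u\|^2\le9\ell^2\,\mathbb E\|FB-\bar u\|^2+Cme^{-d/4}\le Cm\eta.\tag{10}$$

#### A.5.3 Gaussian approximation

We now treat both chains. Choose, measurably in $(x,y)$, a $d\times2$ matrix $H$ with orthonormal columns whose range contains $b(x)$ and $b(y)$. Define
$$\Lambda=H^\top G,\qquad N=(\Lambda^\top,\xi)\in\mathbb R^{n\times3},\qquad\theta_z=\big(-k^{-1/2}H^\top b(z),\ r(z)\big)\in\mathbb R^3.$$
Then $\|\theta_z\|^2=\alpha(z)\le1$, and the vector $\bar u$ of the chain at $z$ equals $(m/n)^{1/2}N\theta_z$.

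Let $\Lambda'$ be an independent copy of $\Lambda$, and put $G'=G+H(\Lambda'-\Lambda)$. This matrix is standard Gaussian and independent of $N$. The matrix $Q=N(N^\top N)^{-1/2}$ has orthonormal columns, so $\Omega=G'Q$ is a $d\times3$ standard Gaussian matrix. We have
$$\mathbb E\|G'(n^{-1/2}N-Q)\theta_z\|^2\le d\,\mathbb E\|(N^\top N/n)^{1/2}-I_3\|_F^2\le d\,\mathbb E\|N^\top N/n-I_3\|_F^2=12d/n.$$
Direct calculation gives $\mathbb E\|\Lambda'N\theta_z\|^2\le2n$ and $\mathbb E\|\Lambda N\theta_z\|^2\le2n+(n^2+3n)/k$. Hence $n^{-1}\mathbb E\|(G-G')N\theta_z\|^2\le Cm$. Since $d/n+m\le d\eta$, these bounds and (10) show that
$$\mathbb E\|S_z-hm^{1/2}\Omega\theta_z\|^2\le Cm\eta.$$

Write $\Omega=(\Omega_1,\omega_0)$, where $\omega_0$ is the last column. Set $\omega=-\Omega_1H^\top+\omega'(I-HH^\top)$, with $\omega'$ an independent standard Gaussian $d\times d$ matrix. Then $(\omega_0,\omega)$ has the stated law, and $\Omega\theta_z=r(z)\omega_0+k^{-1/2}\omega b(z)$. ∎

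### A.6 Proof of Theorem 3

#### A.6.1 Construction of the noise

Write (4) as $\mathrm d\mathbf X=\mathcal A(\mathbf X)\,\mathrm dt+\Sigma(\mathbf X)\,\mathrm d\mathbf W$, where $\mathbf W=(W^0,W)$ and $\mathcal A=-\ell d^{1/2}b$. Both $\|\mathcal A\|^2$ and $\|\Sigma\|_F^2$ are at most $\ell^2d$, and
$$\|\Sigma(x)-\Sigma(y)\|_F^2=\ell^2d\big\{(r(x)-r(y))^2+\|b(x)-b(y)\|^2/k\big\}.$$
By Lemma 1, both coefficients are $C$-Lipschitz. So (4) has unique strong solutions.

Let $\tau=m/d$. In block $j$, apply Proposition 3 conditionally on the past. Take $\tau^{1/2}(\omega_0,\omega)$ as the increment of $\mathbf W$ on $[j\tau,(j+1)\tau]$, and interpolate with an independent Brownian bridge.

The conditional law of this piece of path does not depend on the past. Hence $\mathbf W$ is a Brownian motion in the filtration that reveals $\mathbf W$ continuously and reveals the other variables of each block at its end.

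#### A.6.2 Comparison with the flow

Define $\mathcal R_j$ by
$$X_{(j+1)m}-X_{jm}=\tau\mathcal A(X_{jm})+\Sigma(X_{jm})(\mathbf W_{(j+1)\tau}-\mathbf W_{j\tau})+\mathcal R_j.$$
Note that $\tau\mathcal A=-mhb$ has squared norm at most $\ell^2m^2/d\le Cm\eta$. Let $\mathbb E_j$ denote expectation given the past at time $j\tau$. Propositions 2 and 3 give
$$\|\mathbb E_j\mathcal R_j\|\le Cmh(m/d)^{1/2},\qquad\mathbb E_j\|\mathcal R_j\|^2\le Cm\eta.$$
Applying Doob's inequality to the centred terms,
$$\mathbb E\max_{j\le T/\tau}\Big\|\sum_{i<j}\mathcal R_i\Big\|^2\le C(Td\eta+T^2m)\le C_Td\eta.$$

The oscillation of $\mathbf X$ over a block has fourth moment at most $Cm^2$, by the Burkholder–Davis–Gundy inequality. The same holds for the chain, by Lemma 2(iii).

Let $\mathcal E(t)=\mathbb E\max_{j\le t/\tau}\|X_{jm}-\mathbf X_{j\tau}\|^2$, which is finite by these moment bounds. Subtract the two evolution equations. The Lipschitz bounds, Doob's inequality and Itô's isometry give
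$$\mathcal E(t)\le C_T\int_0^t\{\mathcal E(u)+m\}\,\mathrm du+C_Td\eta,\qquad t\le T.$$
By Gronwall's lemma, $\mathcal E(T)\le C_Td\eta$.

It remains to cover the times within blocks. The largest squared oscillation over at most $T/\tau+1$ blocks has expectation at most $\{(T/\tau+1)Cm^2\}^{1/2}\le C_Td\eta$. The same argument, with the same $\mathbf W$, applies to $Y$. ∎

### A.7 Proof of Theorem 1

The two Gaussian vectors in Proposition 3 have mean squared norms $m\ell^2\alpha(x)$ and $m\ell^2\alpha(y)$, and mean inner product $m\ell^2\Gamma_k(x,y)$. By Cauchy–Schwarz, this proves (a), as well as
$$\big|\mathbb E\|S_x\|^2-m\ell^2\alpha(x)\big|\le Cm\eta^{1/2}.\tag{11}$$
Estimate (11) does not depend on the coupling, so another application of Cauchy–Schwarz proves (b).

For (c), let $J_i,J_i'$ be the jumps of the two chains. Then
$$S_x^\top S_y=\sum_{i\le m}\big\{J_i^\top J_i'+J_i^\top(Y_{i-1}-y)+(X_{i-1}-x)^\top J_i'\big\}.$$
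Under a Markovian coupling, each jump has conditional mean of norm at most $Ch$. By Lemma 2(iii), the last two terms have expectation at most $C(m/d)^{1/2}$. By (6) and Lemmas 1 and 2(iii), the first has expectation at most $\ell^2\{\alpha(x)\wedge\alpha(y)\}+C(m/d)^{1/2}$. This proves (c).

The final claim holds because $\|b\|\le1$ and $\alpha$ is bounded below. ∎

### A.8 Proof of Theorem 2

#### A.8.1 The random target

Translate so that $y=-x$. Fix $g_0$ with $\|g_0\|^2=\rho\sigma^2$. Let $a_x,a_y$ be independent and uniform on the sphere of radius $\varsigma=\sigma(1-\rho)^{1/2}$, and put $g_p=g_0+a_p$ for $p\in\{x,y\}$.

Choose a smooth function $\psi$ that equals $1$ near zero and vanishes on $[s/5,\infty)$. Define
$$V(z)=\frac{\|z\|^2}2+\sum_{p\in\{x,y\}}\psi\Big(\frac{\|z-p\|^2}d\Big)\Big\{\Big(\frac{g_p}h-p\Big)^{\!\top}(z-p)+\Big(\frac c{\ell^2}-\frac12\Big)\|z-p\|^2\Big\}.$$
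The two summands have disjoint supports. We have $g(p)=g_p$ and $c(p)=c$, and the stated convergence in probability follows.

Each summand has the form $d\,\psi_p((z-p)/\sqrt d)$, where the second and third derivatives of $\psi_p$ are bounded as multilinear forms, uniformly in $d$ and $a_p$. Thus $\nabla^2V$ is bounded and is $\mathcal O(d^{-1/2})$-Lipschitz in operator norm. This implies Assumption 1.

#### A.8.2 Information in the evaluations

Let $\Delta=a_x-a_y$, and condition on the internal randomness of the algorithm. An evaluation at $z$ is a known function of at most one of $a_x^\top(z-x)$ and $a_y^\top(z-y)$. We may reveal that number to the algorithm.

At each stage, the data then consist of the projections of $a_x$ and $a_y$ onto the spans of their queried directions. By induction on the queries, the two remaining components are conditionally independent. They are uniform on spheres of radius at most $\varsigma$ in the orthogonal complements of those spans.

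The conditional mean of $\Delta$ is therefore the difference of the two projections. It is a martingale started at zero, whose increments have second moment at most $\varsigma^2/(d-2km)$. Its final value $\hat\Delta$ satisfies
$$\mathbb E\|\hat\Delta\|^2\le\frac{2km\,\varsigma^2}{d-2km}.\tag{12}$$

#### A.8.3 Upper bound on the concordance

Let $\alpha,\beta$ be the values of (2) at $(\sigma,c)$. By continuity and boundedness, $b(x)-b(y)-\beta\Delta\to0$ in $L^2$. Apply Proposition 2 conditionally on $V$, and use $\mathbb E\|\Delta\|^2=2\varsigma^2$, to obtain
$$\mathbb E\big[(S_x-S_y)^\top\Delta\big]=-mh\{2\beta\varsigma^2+o(1)\}.$$
The output is determined by the data and the internal randomness, so $\Delta$ may be replaced by $\hat\Delta$ on the left. Cauchy–Schwarz, (12) and $m=o(d)$ give
$$\mathbb E\|S_x-S_y\|^2\ge m\ell^2\{2\beta^2\varsigma^2/k+o(1)\}.$$
By (11), $\mathbb E_V\mathrm{EBC}(x,y)\le\alpha-\beta^2\varsigma^2/k+o(1)$. The right-hand side equals $\mathbb E_V\Gamma_k(x,y)+o(1)$. ∎

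### A.9 Proof of Corollary 1

The bounds on the coefficients of (4) give $\mathbb E\sup_{t\le T}\|\mathbf X_t\|^2\le Cd$, and likewise for $\mathbf Y$. By Theorem 3 and Cauchy–Schwarz, replacing the chains by $(\mathbf X,\mathbf Y)$ in $w^{(d)}$ costs at most $C\eta^{1/2}$.

By Itô's formula, the resulting process satisfies the integral form of (5), up to a martingale whose expected quadratic variation is at most $C/d$.

The functions $\alpha(x)$, $\beta(x)$, $x\beta(x)$ and $r(x)$ are Lipschitz on $[0,\infty)$, uniformly in $k$. On $[0,1]$ this follows from (2), and on $[1,\infty)$ from Lemma 1. Gronwall's lemma therefore controls the first two coordinates.

The third equation is affine in $v$, with bounded coefficients that are Lipschitz in $(x,y)$. The deterministic solution is bounded on $[0,T]$. A second application of Gronwall's lemma finishes the proof, since $d^{-1}\le\eta$. ∎

### A.10 Proof of Theorem 4

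#### A.10.1 The exponents

Put $z=\ell/2$ and $\beta_1=\Phi(-z)$, and let $\zeta\sim\mathcal N(0,1)$. Then
$$\kappa=2\ell^2\,\mathbb E(\zeta-z)_+^2>0,\qquad\nu_1-\kappa=\ell^3\{\phi(z)-z\beta_1-2z\beta_1^2\}.$$
On $[z,\infty)$, the convex function $u\mapsto\Phi(-u)$ lies above its tangent at $z$. Since $z\phi(z)\le\phi(1)<1/4$,
$$\phi(z)-z\beta_1=\int_z^\infty\Phi(-u)\,\mathrm du\ge\frac{\beta_1^2}{2\phi(z)}>2z\beta_1^2.$$
Thus $\nu_1>\kappa$.

#### A.10.2 The radial coordinates

The function $\Psi(u)=u\Phi(-u)/\phi(u)$ is strictly increasing, as $\Psi'(u)=\mathbb E(\zeta-u)_+^2/\phi(u)$. For $x>0$ and $u=\ell/(2\sqrt x)$, equation (2) gives
$$a(x)=\ell^2u^{-1}\phi(u)\{\Psi(u)-\Psi((2x-1)u)\}.$$
Also $a(0)>0$. So $a(x)$ has the sign of $1-x$, as is known (Kuntz et al., 2019), and $x(t),y(t)\to1$.

Differentiating (2) gives
$$a'(1)=-\kappa,\qquad\alpha'(1)=\tfrac\ell2\{\ell\Phi(-\ell/2)-\phi(\ell/2)\}.$$
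The convergence to $1$ is therefore exponential. It follows that $\frac{\mathrm d}{\mathrm dt}(x-y)=\{-\kappa+\iota(t)\}(x-y)$ for an integrable function $\iota$. As $x_0\ne y_0$,
$$|x(t)-y(t)|\asymp e^{-\kappa t}.\tag{13}$$

The convergence of the first two coordinates in Corollary 1 concerns only the marginal chains, so it holds under every coupling. Part (c) follows from (13) and $\|X-Y\|^2\ge(\|X\|-\|Y\|)^2$.

#### A.10.3 The BARN coupling

Using subscripts for arguments, (5) gives
$$\begin{aligned}\ell^{-2}\dot s={}&-\big(\beta_x+\beta_y-\ell^2\beta_x\beta_y/k\big)s+(r_x-r_y)^2\\&+(\beta_x-\beta_y)\big\{\ell^2(x\beta_x-y\beta_y)/k-(x-y)\big\}.\end{aligned}$$
Hence $\dot s=\{-\nu_k+\tilde\iota(t)\}s+\mathcal O(e^{-2\kappa t})$, with $\tilde\iota$ integrable. Variation of constants and Corollary 1 prove (a).

#### A.10.4 Markovian couplings

Let $D_i=X_i-Y_i$, $x_i=\|X_i\|^2/d$ and $y_i=\|Y_i\|^2/d$. We have
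$$2hD_i^\top\{b(X_i)-b(Y_i)\}=\ell^2\big[(\beta_{x_i}+\beta_{y_i})\|D_i\|^2/d+(\beta_{x_i}-\beta_{y_i})(x_i-y_i)\big].$$
Combine this with $\beta\le1$, Lemma 2(ii), (6) and the $L^1$ convergence of the radial coordinates. Uniformly over $i\le td$,
$$\mathbb E\|D_{i+1}\|^2\ge(1-2\ell^2/d)\,\mathbb E\|D_i\|^2+\Theta(i/d)-o(1),$$
where $\Theta=\ell^2\{|\alpha_x-\alpha_y|-(\beta_x-\beta_y)(x-y)\}$ is evaluated along $(x(t),y(t))$.

Since $\alpha'(1)\ne0$, (13) gives $\Theta(u)\ge C^{-1}e^{-\kappa u}$ for large $u$. Iterate over $i/d\in[t-1,t]$ and discard the nonnegative initial term. For large $t$, this yields
$$\liminf_{d\to\infty}s_d(t)\ge e^{-2\ell^2}\int_{t-1}^t\Theta(u)\,\mathrm du,$$
which proves (b). ∎

### A.11 Proof of Theorem 5

Constants may now also depend on $L_0$ and $\delta$. Let $\beta_*=\Phi(-\lambda/2)$. This is bounded below because $\lambda^2\le\ell^2L$.

#### A.11.1 Concentration of the coefficients

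Set $\Xi(x)=(\|g(x)\|-\lambda)^2+(c(x)-\lambda^2/2)^2$. Integration by parts gives $\mathbb E_\pi\|g\|^2=2\mathbb E_\pi c=\lambda^2$. In particular, $(\lambda-\mathbb E_\pi\|g\|)^2\le\operatorname{Var}_\pi\|g\|$.

Lemma 1 and the variance bound in (F2) now give $\mathbb E_\pi\Xi\le C/d$. The divergence from $\pi$ cannot increase under $K$. The transport bound in (F2) therefore gives, for every $i$,
$$\mathbb E\{\Xi(X_i)+\Xi(Y_i)\}\le C(1+\mathrm{KL}_0)/d.\tag{14}$$

By (2), $\beta=\beta_*$ at $(\sigma,c)=(\lambda,\lambda^2/2)$. Since $b$ is a nonnegative multiple of $g$, Lemma 1 yields
$$\|b(x)-\beta_*g(x)\|^2\le C\,\Xi(x),\qquad(r(x)-r(y))^2\le C\{\Xi(x)+\Xi(y)\}.\tag{15}$$

#### A.11.2 Contraction over one block

Fix $x,y$. Put $D=x-y$, $\Delta=g(x)-g(y)$ and $\bar\eta=\eta+\Xi(x)+\Xi(y)$. Propositions 2 and 3, (15) and Young's inequality give
$$2D^\top A\,\mathbb E(S_x-S_y)\le-2mh\beta_*D^\top A\Delta+\delta\beta_*L_0mh^2\|D\|_A^2+Cm\bar\eta,$$
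$$\mathbb E\|S_x-S_y\|_A^2\le(1+\delta/2)\,mh^2\operatorname{Tr}(A)\,\beta_*^2\|\Delta\|^2/k+Cm\bar\eta.$$

For both choices of $(A,\chi)$,
$$h^2\operatorname{Tr}(A)\|\Delta\|^2\le\chi\lambda^2h\,D^\top A\Delta,\qquad D^\top A\Delta\ge hL_0\|D\|_A^2.$$
For $A=I_d$, these are the co-coercivity and strong monotonicity of $\nabla V$. In the Gaussian case, they follow from $\Delta=hAD$ and $h^2\operatorname{Tr}A=\lambda^2$.

Since $\chi\lambda^2\beta_*/(2k)=\vartheta$, adding the two estimates gives
$$\mathbb E\|D+S_x-S_y\|_A^2\le(1-\varrho m/d)\|D\|_A^2+Cm\bar\eta\le e^{-\varrho m/d}\|D\|_A^2+Cm\bar\eta.$$
Take expectations, use (14), and sum the geometric series. As $\varrho$ is bounded below and $m\le d$, the accumulated error is at most $C(d\eta+1+\mathrm{KL}_0)$. Since $d\eta\ge1$, the theorem follows. ∎
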